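# Finite Satisfiability of the Equality-Free Guarded Fragment with Nested Total Preorders Is F₄-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiuk recently proved that the equality-free Guarded Fragment (GF) is decidable over nested equivalence relations: each level of nesting costs one exponential, and unbounded nesting is Tower-complete. We ask whether these bounds survive when the equivalence classes are ordered, that is, when nested equivalences are replaced by *nested total preorders*. In two-variable logic, this change does not affect the complexity of finite satisfiability. We show that in GF each level then costs an entire tower of exponentials. Finite satisfiability of the equality-free GF is Tower-complete with a single total preorder, complete for $K$-fold iterated tower time with $K$ nested preorders, and complete for the fast-growing class $\mathbf F_4$ when $K$ is unbounded. The lower bounds need only four variables and no constants.

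## 1 Introduction

Hierarchical data are often ordered. Timestamps, for example, can be compared by second, by day, or by year, and at each precision one can ask both whether two timestamps agree and which comes first. The first question is modelled by increasingly coarse equivalence relations. The second requires increasingly coarse total preorders.

**Previous work.** Fiuk, Kieroński, and Michielini [FKM25] studied both kinds of hierarchy in the Two-Variable Fragment (FO²). In both cases finite satisfiability is NExpTime-complete, and finitely satisfiable sentences have models of exponential size.

Fiuk [Fiu26] then treated the unordered hierarchy in the Guarded Fragment. Without equality, GF with nested equivalences has the finite model property. Its (finite) satisfiability problem is $(K{+}2)$-ExpTime-complete for $K$ equivalences and Tower-complete in general. The two-variable results suggest that similar bounds might hold for ordered hierarchies.

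### 1.1 Our Contribution

We show that they do not, and we determine the exact cost of the order for finite satisfiability.

**Guarded Fragment.** The formulas of GF [ABN98] are built from atoms by Boolean connectives, quantification over formulas with at most one free variable, and guarded quantification $\exists\bar x\,(\gamma\wedge\psi)$ and $\forall\bar x\,(\gamma\to\psi)$. The *guard* $\gamma$ is an atom containing $\bar x$ and all free variables of $\psi$. Constants are allowed, but other function symbols are not.

**Nested total preorders.** We use the semantics of [FKM25]. A structure with distinguished binary symbols $\preceq_1,\dots,\preceq_K$ is *ordered* if each $\preceq_k$ is a total preorder and ${\preceq_1}\subseteq\dots\subseteq{\preceq_K}$. We write $\mathrm{GF}[K\text{-}\mathcal{PO}]$ for GF interpreted over such structures, and $\mathrm{GF}[\mathcal{PO}]$ for the union over all $K\ge1$. A superscript bounds the number of variables.

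The sentence $\forall x\exists y\,(x\preceq_1y\wedge\neg\, y\preceq_1x)$ has only infinite models, so the finite model property fails. As in [FKM25], our subject is *finite* satisfiability.

**Lower bound.** Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, and let $\mathrm{tow}^K$ be the $K$-fold iterate of this function.

**Theorem 1.** *For all $K,n\ge1$, there is a constant-free, equality-free sentence $\varphi_{K,n}$ of $\mathrm{GF}^4[K\text{-}\mathcal{PO}]$, of length $O(K+n^2)$, that has finite models, all of them with more than $\mathrm{tow}^K(n)$ elements.*

Let $K$-Tower be the class of problems decidable in time $\mathrm{tow}^K(e(n))$ for some elementary function $e$. Thus 1-Tower is Tower $=\mathbf F_3$. The next fast-growing class, $\mathbf F_4$, is recalled in Section 2.

**Theorem 2.** *For every $K\ge1$, finite satisfiability for the constant-free, equality-free $\mathrm{GF}^4[K\text{-}\mathcal{PO}]$ is $K$-Tower-hard. For the constant-free, equality-free $\mathrm{GF}^4[\mathcal{PO}]$, it is $\mathbf F_4$-hard.*

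In the finite, one ordered level is therefore as hard as arbitrarily many unordered ones. By the time hierarchy theorem, two ordered levels are strictly harder.

**Upper bound.** The complexity lower bounds are tight, even with constants and arbitrarily many variables.

**Theorem 3.** *For every $K\ge1$, finite satisfiability for the equality-free $\mathrm{GF}[K\text{-}\mathcal{PO}]$ is $K$-Tower-complete. For the equality-free $\mathrm{GF}[\mathcal{PO}]$, it is $\mathbf F_4$-complete.*

### 1.2 Overview of Technical Sections

*Section 2.* Fixes notation and states two results used as black boxes.

*Section 3.* Proves the lower bounds (Theorems 1 and 2).

*Section 4.* Gives the decision procedure (Theorem 3).

*Sections 5 and 6.* Discuss related work, variants, and an open case.

## 2 Preliminaries

We write $[a,b]$ for an interval of integers and $[n]$ for $[1,n]$. The formula $xE_ky$ abbreviates $x\preceq_ky\wedge y\preceq_kx$. By convention, $\preceq_{K+1}$ and $E_{K+1}$ are universal. In an ordered structure, each $E_{k+1}$-class is a linearly ordered family of $E_k$-classes. By renumbering the symbols that occur in a sentence $\varphi$, we may assume $K\le|\varphi|$.

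A *1-type* is a maximal consistent set of equality-free literals in one variable. A *fact* of a structure is a true atom $R(\bar a)$. A pair of elements is *guarded* if its members are equal or occur in a common fact.

**Complexity classes.** Put $\mathrm{wow}(n)=\mathrm{tow}^n(1)$. The class $\mathbf F_4$ of [Sch16] consists of the problems decidable in time $\mathrm{wow}(p(n))$, where $p$ is a fixed iterate of $\mathrm{tow}$. As usual, $\mathbf F_4$-hardness refers to reductions whose running time is bounded by such an iterate. Hardness for $K$-Tower refers to elementary reductions.

**Known results.** The Triguarded Fragment (TGF) extends GF by unrestricted quantification over formulas with two free variables. Guarded fixpoint logic ($\mu$GF) extends GF by least and greatest fixpoints, where fixpoint variables may not serve as guards. Neither of the following results involves distinguished symbols.

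**Theorem 4** ([KR21]; see also [KRŠ26]). *Every satisfiable equality-free TGF sentence has a finite model.*

**Theorem 5** ([BB12]). *Finite satisfiability for $\mu$GF is in 2-ExpTime.*

## 3 Iterated-Tower Lower Bound

### 3.1 Implementing Large Scales

The sentence $\varphi_{K,n}$ is a conjunction $\Lambda_0\wedge\dots\wedge\Lambda_K$. The conjunct $\Lambda_0$ counts to $n$ inside every $E_1$-class. For $k\ge1$, the conjunct $\Lambda_k$ turns counting to $h$ inside $E_k$-classes into counting to $\mathrm{tow}(h)$ inside $E_{k+1}$-classes.

To do so, $\Lambda_k$ places $h$ layers of nested counters, in the style of Stockmeyer [Sto74], along the preorder $\preceq_k$. The difficulty is that GF cannot directly say that two positions are adjacent, or that no separator lies between them. Existential witnesses certify only that a distance is *at least* some value. We obtain upper bounds by subtracting such certified distances from a length that is already known exactly.

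**Interpretation.** Consecutive conjuncts communicate through the following notion, modelled on the numerals of [Fiu26].

**Definition 6.** Let $k\in[0,K]$. An ordered structure carries a *$k$-scale of height $h$* if there is a function $v$ from the elements satisfying $D_k$ to $[0,h]$ that takes every value in every $E_{k+1}$-class, and such that for all $a,b$ satisfying $D_k$:

- $Z_k(a)$ iff $v(a)=0$, and $T_k(a)$ iff $v(a)=h$;
- $S_k(a,b)$ iff $aE_{k+1}b$ and $v(b)=v(a)+1$;
- $Q_k(a,b)$ iff $v(a)=v(b)$.

**Convention.** Free variables of displayed axioms are universally quantified. Each axiom either has at most two such variables, or is an implication whose premise is a ternary atom, which serves as its guard. By totality, $\forall x,y\,\psi$ can be written as two guarded sentences, with guards $x\preceq_1y$ and $y\preceq_1x$.

Existential quantifiers occur only positively, and each tacitly receives a fresh dummy guard. This only strengthens the axiom, and any model of the original axiom can interpret the guards as full relations. No subformula has more than four free variables, so four variable names suffice.

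**Base conjunct.** The sentence $\Lambda_0$ says that $D_0$ holds everywhere, that unary predicates $U_0,\dots,U_n$ partition the domain, and that $\forall x\exists y\,(xE_1y\wedge U_i(y))$ for each $i$. It defines $Z_0,T_0,S_0,Q_0$ by the quantifier-free equivalences of Definition 6, with $v(a)=i$ meaning $U_i(a)$. It has length $O(n^2)$, and its models carry a 0-scale of height $n$.

**Inductive conjuncts.** Write $\tau_j=\mathrm{tow}(j)$ and $c(h)=\tau_0\tau_1\cdots\tau_h$.

**Lemma 7.** *For each $k\in[K]$, there is a constant-free, equality-free sentence $\Lambda_k$ of $\mathrm{GF}^4[K\text{-}\mathcal{PO}]$, of constant length, such that for all $h\ge1$:*

1. *Every finite model of $\Lambda_k$ with a $(k{-}1)$-scale of height $h$ carries a $k$-scale of height $\mathrm{tow}(h)$.*
2. *Every finite ordered structure with a $(k{-}1)$-scale of height $h$, in which each $E_{k+1}$-class consists of exactly $c(h)+1$ classes of $E_k$, expands to a model of $\Lambda_k$.*

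Fix $k$ and write $D,Z,T,S,Q$ for the predicates of the $(k{-}1)$-scale. All other non-distinguished symbols of $\Lambda_k$ are fresh. All quantifiers, except that of axiom (16), are relativised to $D$.

We call the $E_{k+1}$-classes *frames* and the $E_k$-classes *columns*. The *row* of an element is its value on the given scale. A *cell* consists of the $D$-elements with a given column and row. Each frame is thus a rectangle of non-empty cells with rows $0,\dots,h$, and we regard row $j+1$ as lying above row $j$.

Some cells are *marked* ($M$), and some marked cells are *separators* ($\mathit{Sep}$). The marked cells in row $j$ of a frame form its *line $j$*. Cells also carry a bit $B$ and a parity $P$. We use the abbreviations
$$
\begin{aligned}
x\prec y&:=xE_{k+1}y\wedge\neg\,y\preceq_kx, &
x\approx y&:=M(x)\wedge M(y)\wedge xE_{k+1}y\wedge Q(x,y),\\
x<y&:=x\approx y\wedge x\prec y, &
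x\le y&:=x\approx y\wedge x\preceq_ky,\\
\mathit{End}(x)&:=\mathit{Sep}(x)\wedge\neg\mathit{First}(x),\quad &
\mathit{Below}(s,x)&:=\exists z\,(S(z,x)\wedge z\approx s).
\end{aligned}
$$

*Layout.* The first axioms make $\mathit{First}$ and $\mathit{Last}$ identify the two outer columns of each frame. They also place the marked cells of row $j+1$ exactly above the separators of row $j$.

$$x\prec y\to\neg\mathit{Last}(x)\wedge\neg\mathit{First}(y)\tag{1}$$
$$(\mathit{First}(x)\vee\exists y\;y\prec x)\wedge(\mathit{Last}(x)\vee\exists y\;x\prec y)\wedge\neg(\mathit{First}(x)\wedge\mathit{Last}(x))\tag{2}$$
$$xE_ky\wedge Q(x,y)\to\textstyle\bigwedge_{U\in\{M,\mathit{Sep},B,P\}}(U(x)\leftrightarrow U(y))\tag{3}$$
$$\big(Z(x)\vee\mathit{First}(x)\vee\mathit{Last}(x)\to\mathit{Sep}(x)\big)\wedge\big(\mathit{Sep}(x)\to M(x)\big)\tag{4}$$
$$T(x)\wedge\mathit{Sep}(x)\to\mathit{First}(x)\vee\mathit{Last}(x)\tag{5}$$
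$$S(x,y)\to(\mathit{Sep}(x)\leftrightarrow M(y))\tag{6}$$
$$\mathit{End}(x)\wedge x<y\to\neg\mathit{Init}(y)\tag{7}$$

For a marked element $x$, let $\iota(x)$ be the number of cells preceding it on its line. For $x\approx y$, put $d(x,y)=\iota(y)-\iota(x)$. Our goal is to force consecutive separators on line $j$ to be at distance $\tau_j$.

*Distances.* A binary predicate $\mathit{Next}$ will be the successor relation on the initial segment $\iota\le\tau_j$ of line $j$. Elements $s$ of this segment serve as numerical parameters. For a ternary predicate $R$, write
$$R^+(x,y,s):=\exists s'\,(\mathit{Next}(s,s')\wedge R(x,y,s')),\qquad R^-(x,y,s):=\exists s'\,(\mathit{Next}(s',s)\wedge R(x,y,s')).$$
The next three predicates certify that $d(x,y)$ is at least $\iota(s)$, $\tau_j-\iota(s)$, and $2^{\iota(s)}$, respectively.

$$\mathit{Lft}(x,y,s)\to x\le y\wedge\big(\mathit{First}(s)\vee\exists z\,(x<z\wedge\mathit{Lft}^-(z,y,s))\big)\tag{8}$$
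$$\mathit{Rgt}(x,y,s)\to x\le y\wedge\big(\mathit{End}(s)\vee\exists z\,(x<z\wedge\mathit{Rgt}^+(z,y,s))\big)\tag{9}$$
$$\mathit{Far}(x,y,s)\to x<y\wedge\big(\mathit{First}(s)\vee\exists z\,(\mathit{Far}^-(x,z,s)\wedge\mathit{Far}^-(z,y,s))\big)\tag{10}$$

We use $\mathit{Far}$ to keep separators apart:
$$x<y\wedge\mathit{Sep}(x)\wedge\mathit{Sep}(y)\wedge\neg Z(x)\to\exists s\,(\mathit{Below}(s,x)\wedge\mathit{End}(s)\wedge\mathit{Far}(x,y,s)).\tag{11}$$

*Counters.* A *block* consists of the cells of a line from one separator up to, but excluding, the next. Its bits form a binary string, with positions counted from 0. Let $B_1=B$ and $B_0=\neg B$, and put
$$\mathit{Bit}_b(x,z,s):=\exists u\,(\mathit{Lft}(x,u,s)\wedge\mathit{Rgt}(u,z,s)\wedge u<z\wedge B_b(u)).$$
The predicate $\mathit{Less}$ compares two adjacent blocks lexicographically:
$$
\begin{aligned}
\mathit{Less}(x,y,s)\to\exists z\,\Big(&\mathit{Sep}(z)\wedge x<z<y\wedge\Big[\big(\mathit{Bit}_0(x,z,s)\wedge\mathit{Bit}_1(z,y,s)\big)\\
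&\vee\big((\mathit{Bit}_0(x,z,s)\vee\mathit{Bit}_1(z,y,s))\wedge\mathit{Less}^+(x,y,s)\big)\Big]\Big).
\end{aligned}\tag{12}
$$
Adjacent blocks must increase, unless they meet below a separator of the next line:
$$
\begin{aligned}
&x<y\wedge\mathit{Sep}(x)\wedge\mathit{Sep}(y)\wedge(P(x)\leftrightarrow P(y))\to{}\\
&\qquad\exists z,z'\,(x<z<z'<y\wedge\mathit{Sep}(z)\wedge\mathit{Sep}(z'))\\
&\qquad\vee\exists z,z'\,(x<z<y\wedge S(z,z')\wedge\mathit{Sep}(z'))\\
&\qquad\vee\exists s\,(s\approx x\wedge\mathit{First}(s)\wedge\mathit{Less}(x,y,s)).
\end{aligned}\tag{13}
$$

*Successors.* The predicate $\mathit{Near}$ certifies that $d(x,y)\le2^{\iota(s)}$. It starts from the initial segment of a line and repeatedly removes a half whose length is certified by $\mathit{Far}$.
$$
\begin{aligned}
\mathit{Near}(x,y,s)\to{}&(\mathit{End}(s)\wedge\mathit{Init}(y))\vee\exists z\,(\mathit{Far}(y,z,s)\wedge\mathit{Near}^+(x,z,s))\\
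&\vee\exists z\,(\mathit{Far}(z,x,s)\wedge\mathit{Near}^+(z,y,s))
\end{aligned}\tag{14}
$$
$$\mathit{Next}(x,y)\to x<y\wedge\big((Z(y)\wedge\mathit{Init}(y))\vee\exists s\,(\mathit{Below}(s,x)\wedge\mathit{First}(s)\wedge\mathit{Near}(x,y,s))\big)\tag{15}$$

*The new scale.* The top line provides the $k$-scale. We take $Z_k,T_k,S_k$ to be $\mathit{First},\mathit{Last},\mathit{Next}$, and add:

$$D_k(x)\leftrightarrow D(x)\wedge T(x)\wedge M(x)\tag{16}$$
$$T(x)\wedge x<y\to\mathit{Next}(x,y)\vee\exists z\;x<z<y\tag{17}$$
$$
\begin{aligned}
D_k(x)\wedge D_k(y)\to{}&\Big((\mathit{First}(x)\vee\mathit{First}(y))\wedge\big(Q_k(x,y)\leftrightarrow(\mathit{First}(x)\wedge\mathit{First}(y))\big)\Big)\\
&\vee\exists x',y'\,\big(\mathit{Next}(x',x)\wedge\mathit{Next}(y',y)\wedge(Q_k(x,y)\leftrightarrow Q_k(x',y'))\big).
\end{aligned}\tag{18}
$$

Let $\Lambda_k$ be the conjunction of (1)–(18).

### 3.2 Correctness

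**Proof of Lemma 7(1).** Fix a frame. By (1), (2), and (4), every line has a separator in each of the two distinct outer columns. In particular, a marked element $x$ satisfies $\mathit{First}(x)$ iff $\iota(x)=0$. We prove the following by induction on $j\in[0,h]$.

- $(A_j)$ Consecutive separators on line $j$ are at distance $\tau_j$.
- $(N_j)$ If $x$ is on line $j$ and $\mathit{Next}(x,y)$, then $d(x,y)=1$.

By (7), statement $(A_j)$ implies that on line $j$
$$\mathit{End}(s)\Rightarrow\iota(s)\ge\tau_j\qquad\text{and}\qquad\mathit{Init}(s)\Rightarrow\iota(s)\le\tau_j.\tag{19}$$

*Base case.* Every cell of row 0 is a separator, which gives $(A_0)$. In row 0 the formula $\mathit{Below}(s,x)$ cannot hold. Hence $\mathit{Next}(x,y)$ implies $\mathit{Init}(y)$, so $\iota(x)<\iota(y)\le1$. This gives $(N_0)$.

*Inductive step.* Assume $(A_j)$ and $(N_j)$, where $j<h$. For $s$ on line $j$, axioms (8)–(10) yield
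$$\mathit{Lft}(x,y,s)\Rightarrow d(x,y)\ge\iota(s),\qquad\mathit{Rgt}(x,y,s)\Rightarrow d(x,y)\ge\tau_j-\iota(s),$$
$$\mathit{Far}(x,y,s)\Rightarrow d(x,y)\ge2^{\iota(s)}.$$
The first and third implications follow by induction on $\iota(s)$. The second follows from (19) by downward induction, which is legitimate because the line is finite. In each case, $(N_j)$ ensures that a recursive call changes $\iota(s)$ by exactly one.

By (11) and (19), separators on line $j+1$ are at distance at least $2^{\tau_j}=\tau_{j+1}$.

For the opposite inequality, let $x<z$ be consecutive separators on line $j$, and let $u$ witness $\mathit{Bit}_b(x,z,s)$. The two lower bounds $d(x,u)\ge\iota(s)$ and $d(u,z)\ge\tau_j-\iota(s)$ add up to $d(x,z)=\tau_j$, so both are equalities. Since $u<z$, we have $\iota(s)<\tau_j$, and the block has bit $b$ at position $\iota(s)$.

Now let $x<z<y$ be three consecutive separators on line $j$. If $\mathit{Less}(x,y,s)$ holds, the witness in (12) lies in the cell of $z$. Downward induction on $\iota(s)$ then shows that, from position $\iota(s)$ onwards, the first block is lexicographically smaller than the second.

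Each alternative in (13) provides a separator strictly between its arguments. For the second alternative this follows from (4) and (6), and for the third from (12). Consecutive separators therefore have different parities, so our $x$ and $y$ have the same parity and (13) applies to them. Its first alternative fails. If the cell above $z$ is not a separator, the second fails too, and the first block is strictly smaller than the second.

Consequently, the blocks of line $j$ between two consecutive separators of line $j+1$ carry strictly increasing strings of length $\tau_j$. There are at most $2^{\tau_j}$ such blocks. By (6), their number is the distance between the two separators. This proves $(A_{j+1})$.

Next, for $x,y$ on line $j+1$ and $s$ on line $j$, we claim
$$\mathit{Near}(x,y,s)\Rightarrow d(x,y)\le2^{\iota(s)}.$$
We use downward induction on $\iota(s)$. In the first alternative of (14), applying (19) on both lines gives $d(x,y)\le\iota(y)\le2^{\tau_j}\le2^{\iota(s)}$. In the second,
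$$d(x,y)=d(x,z)-d(y,z)\le2^{\iota(s)+1}-2^{\iota(s)}.$$
The third is symmetric. On line $j+1$, axiom (15) now shows that $\mathit{Next}(x,y)$ implies $0<d(x,y)\le2^0$. This proves $(N_{j+1})$.

*Conclusion.* By (5) and $(A_h)$, the function $\iota$ ranges over $[0,\tau_h]$ on the top line of every frame. The predicates $\mathit{First}$ and $\mathit{Last}$ mark its extreme values. By $(N_h)$ and (17), $\mathit{Next}$ is exactly the successor relation there. Finally, induction on $\iota(x)$ using (18) shows that $Q_k(x,y)$ holds iff $\iota(x)=\iota(y)$, also across frames. ∎

**Proof of Lemma 7(2).** Number the columns of each frame $0,\dots,c(h)$, and put $m_j=\tau_0\cdots\tau_{j-1}$, with $m_0=1$. Mark the cell in column $p$ and row $j$ iff $m_j\mid p$, and make it a separator iff $m_{j+1}\mid p$. Let $P$ alternate along the separators of each line. In block number $e\ge0$ of line $j$, write $e\bmod\tau_{j+1}$ with $\tau_j$ bits, most significant first.

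Interpret $\mathit{First}$ and $\mathit{Last}$ as the outer columns. On line $j$, let $\mathit{Init}(y)$ mean $\iota(y)\le\tau_j$, and let $\mathit{Next}(x,y)$ mean $d(x,y)=1$ and $\mathit{Init}(y)$. Define $D_k$ by (16), and let $Q_k$ be equality of $\iota$ on $D_k$. Axioms (1)–(7) and (16)–(18) then hold.

The ternary predicates hold only within a frame and only for parameters $s$ satisfying $\mathit{Init}$. For such an $s$ on line $j$, define them on $(x,y,s)$ as follows.

| Predicate | Line of $x,y$ | Condition |
|---|---|---|
| $\mathit{Lft}$ | $j$ | $d(x,y)\ge\iota(s)$ |
| $\mathit{Rgt}$ | $j$ | $d(x,y)\ge\tau_j-\iota(s)$ |
| $\mathit{Far}$ | $j+1$ | $d(x,y)\ge2^{\iota(s)}$ |
| $\mathit{Near}$ | $j+1$ | $d(x,y)=2^{\iota(s)}$, this number divides $\iota(x)$, and $\iota(y)\le\tau_{j+1}$ |
| $\mathit{Less}$ | $j$ | $x<y$ are separators enclosing two blocks, $\iota(s)<\tau_j$, and the first block is lexicographically smaller from position $\iota(s)$ onwards |

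In the recursive cases of (8) and (9), choose $z$ with $d(x,z)=1$. In that of (10), choose $d(x,z)=2^{\iota(s)-1}$. For (11), take $\iota(s)=\tau_j$. For (12), either the two bits at position $\iota(s)$ are 0 and 1, or they agree and the first difference occurs later.

For (13), separators of equal parity enclose either at least three separators or exactly one. In the latter case they enclose blocks $e$ and $e+1$. If $\tau_{j+1}\mid e+1$, the second alternative holds, and otherwise the third does.

For (14), the first alternative holds when $\iota(s)=\tau_j$. Otherwise $[\iota(x),\iota(y)]$ is one half of a dyadic subinterval of $[0,\tau_{j+1}]$, and we take $z$ at the remaining endpoint of that subinterval. Axiom (15) holds because all unit intervals are dyadic. ∎

**Proof of Theorem 1.** Put $h_k=\mathrm{tow}^k(n)$. By Lemma 7(1), every finite model of $\varphi_{K,n}$ carries a $K$-scale of height $h_K$, and so has more than $h_K$ elements.

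To obtain a finite model, take all tuples $(p_K,\dots,p_0)$ with $p_0\in[0,n]$ and $p_k\in[0,c(h_{k-1})]$ for $k\ge1$. Let $\preceq_k$ compare $(p_K,\dots,p_k)$ lexicographically, and let $U_i$ mean $p_0=i$. Expand this structure to a model of $\Lambda_0$. Then apply both parts of Lemma 7 for $k=1,\dots,K$ in turn. ∎

### 3.3 Complexity Lower Bound

**Proof of Theorem 2.** Consider a deterministic one-tape machine and an input $w$. We assume that the head starts at cell 0 and never moves left of it, and that halting configurations repeat. The *content* of a tape cell is its symbol, together with the state if the head is there. The next content of a cell is a function $f(\alpha,\beta,\delta)$ of the contents of its left neighbour, itself, and its right neighbour. A neighbour without the head may be treated as blank.

Write $Z,T,S$ for the predicates of the $K$-scale, let $H$ be its height, and relativise quantifiers to $D_K$. Existential formulas that follow $S$ backwards express $v(x)=i$, for $i\le|w|$, and $v(x)>|w|$. A disjunction of these gives a formula $\mathit{In}_\gamma(x)$ saying that cell $v(x)$ initially has content $\gamma$.

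Introduce a binary predicate $C_\gamma$ for each content $\gamma$. Let $L_\alpha(x,y)$ be $\exists x'\,(S(x',x)\wedge C_\alpha(x',y))$, with the extra disjunct $Z(x)$ when $\alpha$ is blank. Define $R_\delta$ symmetrically, using $S(x,x')$ and $T(x)$. The sentence $\Theta$ consists of the axioms
$$C_\gamma(x,y)\to(Z(y)\wedge\mathit{In}_\gamma(x))\vee\exists y'\Big(S(y',y)\wedge\bigvee_{f(\alpha,\beta,\delta)=\gamma}\big(L_\alpha(x,y')\wedge C_\beta(x,y')\wedge R_\delta(x,y')\big)\Big)$$
and the requirement that $C_\gamma$ be non-empty for some accepting content $\gamma$.

The head does not pass cell $H$ within $H$ steps. By induction on $v(y)$, therefore, $C_\gamma(x,y)$ implies that cell $v(x)$ has content $\gamma$ at time $v(y)$. Conversely, the true computation satisfies the displayed axioms. Hence $\varphi_{K,n}\wedge\Theta$ is finitely satisfiable iff the machine accepts $w$ within $\mathrm{tow}^K(n)$ steps.

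For a problem in $K$-Tower, take $n=e(|w|)$. For a problem in $\mathbf F_4$, take $n=1$ and $K=p(|w|)$. Here $e$ and $p$ come from the respective time bounds. ∎

## 4 Upper Bound

We first replace models by *skeletons*, in which each pair of points can be checked separately. We then show that every skeleton can be pumped into one with a short description. Finally, we test such descriptions using Theorem 5.

### 4.1 Normal Form

**Constants.** Constants can be removed at exponential cost. First, expand each quantifier into a conjunction or disjunction over all ways of substituting constants for some of its variables. Then replace each non-distinguished atom by an atom whose symbol records which constants occupy which positions.

For each constant $c$, add a unary predicate $U_c$, and assert that it is non-empty and contained in one $E_1$-class. Replace $x\preceq_kc$ by $\exists y\,(x\preceq_ky\wedge U_c(y))$, and treat the other distinguished atoms with constants likewise. Such an atom has at most one variable, so it is never needed as a guard.

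A model of the original sentence gives a model of the new one by taking $U_c=\{c\}$. Conversely, add a fresh element for each $c$ to the class of $U_c$, and read the facts about these elements from the new symbols. Both constructions preserve finiteness.

**Shape.** We next apply the standard normal-form transformation ([Grä99]; [KRŠ26, Proposition 10]), which produces a conservative extension in polynomial time. We try all truth values of nullary symbols, and use $x\preceq_1x$ as the guard for single variables. Thus we may fix a constant-free, equality-free GF sentence $\varphi$ that is a conjunction of sentences
$$\forall\bar x\,(\gamma\to\chi)\qquad\text{and}\qquad\forall\bar x\,(\gamma\to\exists\bar y\,(\gamma'\wedge\chi)).$$
Here $\gamma,\gamma'$ are guards and $\chi$ is quantifier-free. We allow $\bar x$ to be empty, with $\gamma=\top$. Let $\sigma$ be the signature of $\varphi$, and $\boldsymbol\alpha$ its set of 1-types.

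### 4.2 Skeletons

A *skeleton* is a finite non-empty set of *points*, labelled by 1-types and equipped with $K$ nested total preorders. A *morphism* of skeletons is a label-preserving map $f$ such that $p\preceq_kq\iff f(p)\preceq_kf(q)$ for all $k$.

A *cover* of a skeleton $W$ is a $\sigma$-structure $\mathfrak C\models\varphi$, not necessarily ordered, with a map $\pi\colon C\to W$ such that:

- the 1-type of each element $a$ is the label of $\pi(a)$;
- for each guarded pair $(a,b)$ and each $k$, we have $a\preceq_kb\iff\pi(a)\preceq_k\pi(b)$.

A pair of points is *realisable* if it is the image of a guarded pair in some *finite* cover. The skeleton is realisable if all its pairs are.

**Lemma 8.** *The sentence $\varphi$ has a finite ordered model iff some skeleton is realisable.*

*Proof.* A finite ordered model, labelled by its 1-types, is a skeleton. It covers itself, and all its pairs are guarded by totality.

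For the converse, we complete a guarded structure to one in which all pairs are guarded, an idea used for TGF in [KR21, KRŠ26]. Let $W$ be realisable, and take the disjoint union of finite covers witnessing all its pairs. Replace every element by two copies, with all facts pulled back along the projection. Since $\varphi$ is equality-free and in normal form, the result is again a cover $\mathfrak C$. Every pair of points is now the image of a guarded pair of *distinct* elements of $\mathfrak C$.

Starting from $\mathfrak C$, repeat the following step $\omega$ times. For each unguarded pair $\{a,b\}$ in the current structure, attach a fresh copy of $\mathfrak C$, identifying $(a,b)$ with a guarded pair of distinct elements that has the same image in $W$.

Identified elements have equal 1-types, the elements $a,b$ previously shared no fact, and two fresh copies share at most one element. Hence a tuple contained in a fact of some copy keeps the atomic type it has in $\mathfrak C$. Since witnesses in $\varphi$ are guarded, the limit is a cover. All its pairs are guarded.

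Introduce a unary predicate $V_p$ for each $p\in W$. Let $\theta_{p,q}(x,y)$ be the conjunction of the literals $x\preceq_ky$ and $\neg\,x\preceq_ky$ that are true of $(p,q)$. The limit structure witnesses the satisfiability of
$$\varphi\wedge\forall x\bigvee_pV_p(x)\wedge\forall x,y\bigwedge_{p,q}\big(V_p(x)\wedge V_q(y)\to\theta_{p,q}(x,y)\big).$$
With the symbols $\preceq_k$ treated as ordinary ones, this is an equality-free TGF sentence. By Theorem 4 it has a finite model. In that model the relations $\preceq_k$ are pulled back from $W$, so they are nested total preorders. ∎

Write $W\sqsubseteq W'$ if any two points of $W'$ lie together in the image of some morphism $W\to W'$. This relation is transitive. Composing covers with morphisms gives the following.

**Lemma 9.** *Morphisms send realisable pairs to realisable pairs. Hence, if $W$ is realisable and $W\sqsubseteq W'$, then $W'$ is realisable.*

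### 4.3 Pumping

We begin with words. An *embedding* of words is a strictly increasing, letter-preserving map of positions. Write $u\sqsubseteq v$ if $u$ embeds into $v$ and any two positions of $v$ lie together in the image of some embedding of $u$. This relation is preserved by concatenation.

An *expression* over an alphabet $\Sigma$ is built from letters by concatenation and the operation $(\cdot)^\omega$. Its length is its length as a string over $\Sigma$ and two bracket symbols. For $n\ge1$, the word $e[n]$ is obtained from $e$ by reading every $\omega$ as $n$.

**Lemma 10.** *Let $|\Sigma|=a$. For every non-empty word $w$ over $\Sigma$, there is an expression $e$ of length at most $\mathrm{tow}(4a+3)$ such that $w\sqsubseteq e[n]$ for all sufficiently large $n$.*

*Proof.* By induction on $b$, we obtain a length bound $s_b$ for words with at most $b$ distinct letters. The empty expression handles $b=0$, with $s_0=0$.

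Suppose that $w$ has exactly $b\ge1$ distinct letters. Repeatedly cut off the shortest prefix containing all of them, and append the remainder to the last piece. This is the arch factorisation of [Héb91]. We obtain $w=w_1\cdots w_r$, where each $w_m$ contains all $b$ letters and has the form $ucu'$, with $c$ a letter and with $u,u'$ each having fewer than $b$ distinct letters.

By induction, there are expressions $e_m$ of length at most $\ell=2s_{b-1}+1$ with $w_m\sqsubseteq e_m[n]$ for all large $n$. Each $e_m[n]$ has exactly the same letters as $w$. At most $q=(a+3)^\ell$ of the expressions $e_m$ are distinct.

If $r\le2q+2$, take $e=e_1\cdots e_r$. Otherwise, choose
$$i<j\le q+1\quad\text{and}\quad r-q\le i'<j'\le r\quad\text{with}\quad e_i=e_j,\quad e_{i'}=e_{j'}.$$
Consider the graph on the distinct expressions with edges $e_m\to e_{m+1}$. It has a walk of positive length from $e_j$ to $e_{i'}$. Let $g$ be the concatenation of the inner vertices of a shortest such walk, of which there are at most $q$. Put
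$$e=e_1\cdots e_i\,(e_{i+1}\cdots e_j)^\omega\;g\;(e_{i'}\cdots e_{j'-1})^\omega\,e_{j'}\cdots e_r.$$

Let $L=|w|$, and let $n\ge2L+2$ be large enough for all the $e_m$. Then $e[n]=z_1\cdots z_R$, where $R\ge2n$ and each *segment* $z_l$ is some $e_m[n]$. Any $L$ consecutive segments embed every factor of $w$. We need two further observations.

**(a)** *For each $l<R$ there is $m<r$ such that $z_l=e_m[n]$, $z_{l+1}=e_{m+1}[n]$, and $w_1\cdots w_{m-1}$ embeds into $z_1\cdots z_{l-1}$.*

The segments follow a walk in the graph, which settles the case $l>L$. For $l\le L$, take $m=l$ if $l<i$. Otherwise take the $m\in[i,j-1]$ congruent to $l$ modulo $j-i$. In both cases $m\le l$, and the first $m-1$ segments are $e_1[n],\dots,e_{m-1}[n]$.

**(b)** *Suppose that $u\sqsubseteq z$, that $z$ is a prefix of $v$, and that the letter at position $y$ of $v$ occurs in $u$. Then some non-empty prefix of $u$ embeds into $v$ with its last position sent to $y$.*

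If $y$ lies in $z$, restrict an embedding whose image contains $y$. Otherwise, embed $u$ into $z$, cut it at an occurrence of the required letter, and redirect that occurrence to $y$.

Now let $x\le y$ be positions of $e[n]$, lying in segments $l\le l'$. We find an embedding of $w$ whose image contains both.

Suppose first that $l'-l>L$. By (b), a prefix of $w_1$ embeds so that it ends at $x$. Symmetrically, a suffix of $w_r$ embeds so that it starts at $y$. The rest of $w$ fits into the segments strictly between $z_l$ and $z_{l'}$.

Suppose now that $l'-l\le L$. More than $L$ segments lie either before $z_l$ or after $z_{l'}$. The construction is left–right symmetric, so assume the latter. Take $m$ from (a), and embed $w_1\cdots w_{m-1}$ before $z_l$.

- If $l=l'$, embed $w_m$ into $z_l$ so as to cover $x$ and $y$.
- If $l<l'$, embed $w_m$ into $z_l$ so as to cover $x$. By (b), embed a prefix of $w_{m+1}$ into $z_{l+1}\cdots z_R$ so that it ends at $y$.

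In both cases, the rest of $w$ fits after $z_{l'}$. Hence $w\sqsubseteq e[n]$.

For the length, we may take $s_b=(3q+2)\ell+4$. With $\lambda=s_{b-1}+a+3\ge4$, this gives
$$s_b+a+3\le\lambda^{2\lambda+3}\le2^{2^{2^\lambda}}.$$
Therefore $s_b+a+3\le\mathrm{tow}(3b+a+3)$, and $b\le a$. ∎

**Terms.** Let $W_1,\dots,W_r$ be skeletons in which $\preceq_k$ is universal. Their *$k$-sum* is their disjoint union, with earlier summands strictly preceding later ones in $\preceq_1,\dots,\preceq_k$, and with the coarser preorders universal.

A *term of rank 0* is a non-empty set $t$ of 1-types. The skeleton $t[n]$ has one point for each member of $t$, and all its preorders are universal. A *term of rank $k\ge1$* is a non-empty expression $t$ whose letters are terms of rank $k-1$. To obtain the skeleton $t[n]$, unfold the expression into a word $t_1\cdots t_r$ by reading $\omega$ as $n$, and take the $k$-sum of $t_1[n],\dots,t_r[n]$.

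Let $\mathcal T_0$ be the set of all terms of rank 0. Let $\mathcal T_k$ be the set of non-empty expressions over $\mathcal T_{k-1}$ of length at most $\mathrm{tow}(4|\mathcal T_{k-1}|+3)$.

**Lemma 11.** *For every skeleton $W$ there is $t\in\mathcal T_K$ with $W\sqsubseteq t[n]$ for all sufficiently large $n$.*

*Proof.* We show by induction on $k$ that a term in $\mathcal T_k$ suffices when $\preceq_{k+1}$ is universal. For $k=0$, take the set of labels of $W$.

For $k\ge1$, the skeleton $W$ is the $k$-sum of its $E_k$-classes $W_1,\dots,W_r$. Choose $t_i\in\mathcal T_{k-1}$ with $W_i\sqsubseteq t_i[n]$ for large $n$, and let $W'_n$ be the $k$-sum of the $t_i[n]$. Combining morphisms summand by summand gives $W\sqsubseteq W'_n$.

Apply Lemma 10 to the word $t_1\cdots t_r$, obtaining $t\in\mathcal T_k$. Each embedding of this word into the unfolding of $t$ lifts to a morphism $W'_n\to t[n]$ that maps onto the selected summands. Thus $W'_n\sqsubseteq t[n]$ for large $n$, and transitivity finishes the proof. ∎

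### 4.4 Decision Procedure

By Lemmas 8, 9, and 11, the sentence $\varphi$ is finitely satisfiable iff $t[n]$ is realisable for some $t\in\mathcal T_K$ and some $n\ge5$. It remains to handle the unbounded parameter $n$.

**Lemma 12.** *Given $\varphi$ and a term $t$ of rank $K$, one can decide whether $t[n]$ is realisable for some $n\ge5$ in time elementary in the size of $\varphi$ and $t$, uniformly in $K$.*

*Proof.* A *site* of $t$ is an occurrence of a rank-0 term together with one of its members. A point of $t[n]$ consists of a site and one index in $[n]$ for each occurrence of $\omega$ whose scope contains that site. The preorder relations between two points depend only on their sites and on the comparisons between their indices at shared occurrences of $\omega$. Consequently, any family of strictly increasing maps $[n]\to[n']$, one for each occurrence of $\omega$, induces a morphism $t[n]\to t[n']$.

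*Finitely many pairs suffice.* Call a point of $t[n]$ *extreme* if all its indices lie in $\{1,2,n-1,n\}$. We claim that, for $n\ge5$, realisability of all pairs of extreme points of $t[n]$ implies realisability of $t[3n]$.

Take two points of $t[3n]$. At each occurrence of $\omega$, they use at most two indices. These split the rest of $[3n]$ into at most three intervals, one of which has at least $n$ elements. Choose an increasing map $[n]\to[3n]$ whose range consists of the used indices and of elements of that interval. The used indices then have preimages in $\{1,2,n-1,n\}$. Our pair is therefore the image of an extreme pair under a morphism, and Lemma 9 proves the claim.

Form $t^\circ$ by replacing every subexpression $(e)^\omega$, from the inside out, by $ee(e)^\omega ee$. Then $t^\circ[m]\cong t[m+4]$. Under this isomorphism, the extreme points are the sites of $t^\circ$ outside the scope of every $\omega$. For $m\le m'$, the inclusions $[m]\subseteq[m']$ induce a morphism $t^\circ[m]\to t^\circ[m']$ fixing these points.

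It therefore suffices to decide, separately for each pair $(p,q)$ of such sites, whether $(p,q)$ is realisable in $t^\circ[m]$ for some $m\ge1$. If all answers are positive, the largest of these $m$ works for all pairs, and the claim applies. If some answer is negative, no $t[n]$ with $n\ge5$ is realisable.

*Testing one pair.* Extend $\sigma$ by a unary predicate for each site of $t^\circ$ and a binary predicate $\le_o$ for each occurrence $o$ of $\omega$ in $t^\circ$. Call an edge $a\le_ob$ *strict* if $b\le_oa$ fails. Consider the following requirements, with all symbols treated as ordinary ones.

1. The sentence $\varphi$ holds.
2. Each element has exactly one site, and has the 1-type of that site.
3. Each pair guarded in the $\sigma$-reduct is comparable in every $\le_o$. Its $\preceq_k$-literals are those dictated by its sites and these comparisons.
4. Some two elements with sites $p$ and $q$ are $\preceq_1$-related in at least one direction.
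5. For each $o$, no $\le_o$-path has infinitely many strict edges.

Requirements 1–4 are expressible in GF. For requirement 3, use one conjunct for single elements and one for each relation symbol of $\sigma$ and each pair of its argument positions. Requirement 5 says that every element $x$ satisfies the guarded fixpoint formula
$$\mu X.\,\nu Y.\;\forall y\,\big(x\le_oy\to(X(y)\vee(y\le_ox\wedge Y(y)))\big).$$

A finite cover witnessing $(p,q)$ expands to a model of these requirements: let $\le_o$ compare the indices at $o$, reading a missing index as 1.

Conversely, take a finite model of the requirements. Define the $o$-index of an element as one plus the largest number of strict edges on a $\le_o$-path ending in it. This number is finite, since no cycle contains a strict edge. On guarded pairs, the indices compare exactly as $\le_o$ prescribes. Sites and indices therefore make the $\sigma$-reduct a finite cover of $t^\circ[m]$, for large $m$, that witnesses $(p,q)$.

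The requirements form a $\mu$GF sentence of elementary size, so Theorem 5 completes the proof. ∎

**Proof of Theorem 3.** The procedure enumerates $\mathcal T_K$ and applies Lemma 12 to each term.

To bound its running time, put $N_k=4|\mathcal T_k|+7$. With $a=|\mathcal T_{k-1}|$, we have
$$|\mathcal T_k|\le(a+3)^{\mathrm{tow}(4a+3)}\le\mathrm{tow}(4a+5),$$
so $N_k\le\mathrm{tow}(N_{k-1})$. The number $m=N_0+|\varphi|$ is elementary in the input length, because $|\mathcal T_0|\le2^{|\boldsymbol\alpha|}$.

Let $N=\mathrm{tow}^K(m)$. There are at most $N$ terms. Written out in full, each has size at most $N^{O(K)}$, and $K\le N$. The running time is thus at most $c$-fold exponential in $N$ for an absolute constant $c$, and hence at most $\mathrm{tow}^K(m+c)$.

For fixed $K$, this is a $K$-Tower bound. For unbounded $K$, it is at most $\mathrm{wow}(K+m+c)$, which is an $\mathbf F_4$ bound. Hardness is Theorem 2. ∎

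## 5 Related Work

**Nested equivalences.** The counters of [Fiu26] use a built-in equivalence to delimit the blocks at each layer, and so gain one exponential per distinguished symbol. Our construction shares their interface of zero, successor, and equality predicates. Its new ingredient is the recovery of exact block lengths and successors from the order alone. This lets one preorder carry as many layers as the previous level can count.

**Triguarded Fragment.** A total preorder guards every pair, so our logics contain the equality-free TGF [RS18, KRŠ26]. For the same reason, Theorem 3 also holds with TGF in place of GF. Theorem 4 enters our proof only after a finite skeleton has been fixed. The non-elementary cost lies in finding that skeleton.

**Unavoidable patterns.** Tower bounds also govern the length of words avoiding Zimin patterns. The upper bound of Cooper and Rorabaugh [CR14] is an iterated pigeonhole argument, as is Lemma 10. Tower-type lower bounds are due to Carayol and Göller [CG19], who use Stockmeyer's counters, and to Conlon, Fox, and Sudakov [CFS17]. We do not use these results.

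## 6 Concluding Remarks

**Undecidable extensions.** The classes of a finite equivalence relation can always be ordered. The undecidability results of [Fiu26] therefore carry over to finite satisfiability with equality and one total preorder, and to finite satisfiability without equality but with two non-nested total preorders.

Successor relations cannot be added either, although FO² with them is ExpSpace-complete in the finite [FKM25]. Suppose that the successor on $E_1$-classes is built in. Axioms (1) and (2) define its endpoints, so the sentence $\Theta$ of Section 3.3 can be used with an arbitrary finite height $H$. It is then finitely satisfiable iff the machine accepts.

**Three variables.** Finite satisfiability is in NExpTime with two variables [FKM25], while four variables already give the full complexity. Theorem 3 covers the equality-free three-variable case, but we leave its exact complexity open. Our lower bound uses the fourth variable to split an interval while keeping both its endpoints and a numerical parameter.

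## References

- **[ABN98]** H. Andréka, J. van Benthem, I. Németi. Modal languages and bounded fragments of predicate logic. *J. Philos. Logic* 27, 1998.
- **[BB12]** V. Bárány, M. Bojańczyk. Finite satisfiability for guarded fixpoint logic. *Inf. Process. Lett.* 112, 2012. arXiv:1104.2262.
- **[CFS17]** D. Conlon, J. Fox, B. Sudakov. Tower-type bounds for unavoidable patterns in words. arXiv:1704.03479.
- **[CG19]** A. Carayol, S. Göller. On long words avoiding Zimin patterns. arXiv:1902.05540.
- **[CR14]** J. Cooper, D. Rorabaugh. Bounds on Zimin word avoidance. arXiv:1409.3080.
- **[Fiu26]** O. Fiuk. The guarded fragment with nested equivalences. LICS 2026. arXiv:2605.15072.
- **[FKM25]** O. Fiuk, E. Kieroński, V. Michielini. Two-variable logic for hierarchically partitioned and ordered data. arXiv:2512.09508.
- **[Grä99]** E. Grädel. On the restraining power of guards. *J. Symb. Logic* 64, 1999.
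- **[Héb91]** J.-J. Hébrard. An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theor. Comput. Sci.* 82, 1991.
- **[KR21]** E. Kieroński, S. Rudolph. Finite model theory of the triguarded fragment and related logics. LICS 2021.
- **[KRŠ26]** E. Kieroński, S. Rudolph, M. Šimkus. The triguarded fragment. arXiv:2608.02013.
- **[RS18]** S. Rudolph, M. Šimkus. The triguarded fragment of first-order logic. LPAR 2018.
- **[Sch16]** S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8, 2016. arXiv:1312.5686.
- **[Sto74]** L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic.* PhD thesis, MIT, 1974.
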